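# VARIABLE SELECTION OF HIGH-ORDER ARMA MODELS WITH ARBITRARY AUTOREGRESSIVE ROOTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variable selection for an ARMA model whose nonzero coefficients, fixed in number and value, sit at unknown lags of order $o(n/\log n)$. The autoregressive roots are unrestricted, so there may be a diverging number of unit and explosive roots. Moving-average roots may lie on, but not inside, the unit circle. The innovations are i.i.d. with finite variance, and the pre-sample values are polynomially bounded and independent of them. We show that one ridge autoregression, followed by a search of nearly linear cost, finds with probability approaching one the lags of a representation at least as sparse as the true one. If the two polynomials are coprime and a bound on the number of nonzero coefficients is given, it finds the true lags. For Gaussian innovations and zero pre-sample values, we also study the global minimizer of a penalized sum of squares. It is consistent for a bounded number of possibly shrinking coefficients at lags up to $n/4$, under a separation condition that is sharp up to a logarithmic factor.

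**Key words and phrases:** ARMA model, diverging order, explosive root, ridge regression, unit root, variable selection.

## 1. Introduction

An automatic method for ARMA modelling should find the relevant lags without being told the orders or which differences to take, and without fitting every subset. Classical procedures determine fixed orders by an information criterion (Hannan (1980)) or from the residuals of a long autoregression (Hannan and Rissanen (1982); Huang and Guo (1990)). Chen and Chan (2011) combined the latter with the adaptive Lasso for stationary models. Chan, Ling and Yau (2020) applied the adaptive Lasso to the conditional sum of squares, allowing one unit root, and noted three limitations. They left diverging orders as an open problem. Their procedure fails when both orders are overspecified. In the unit-root case, their theory covers only a local minimizer.

Other work addresses parts of the problem. Nardi and Rinaldo (2011) and Basu and Michailidis (2015) treated stable autoregressions of growing order or dimension. Wilms et al. (2023) estimated stable, invertible vector ARMA models without identifying restrictions. Kock (2016) allowed one unit root in an autoregression of fixed order. The closest work is Huang, Ing and Tsay (2025), who proved selection consistency for autoregressions with a fixed but unknown set of unit roots and $o(n^{1/2})$ candidate lags. They also showed that the Lasso can fail under a unit root. Their model allows many exogenous predictors and conditional heteroscedasticity, but no moving-average part and no explosive root. Least squares with explosive roots was studied for fixed order by Lai and Wei (1983) and, in finite samples, by Sarkar and Rakhlin (2019).

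This study solves the selection problem for a fixed set of coefficient values placed at arbitrary lags of order $o(n/\log n)$. We impose no condition on the autoregressive roots, no invertibility margin, and no eigenvalue or irrepresentability condition. The cost is $O(n^3)$ arithmetic operations, with an exponent that does not depend on the number of nonzero coefficients. To our knowledge, no earlier selection result allows a moving-average part together with a diverging number of unit or explosive roots. Our estimator is not the Lasso, and we make no claim about the Lasso in this setting.

There are two obstacles. First, the usual martingale bound for least squares involves the log-determinant of the design, which is of order $n$ for explosive data. We reduce it to a logarithmic cost per regressor by showing that the power series of the noise stays away from zero at the explosive roots. Second, a regression that omits one relevant lag can have exponentially large residuals, so the fit of a partial model is a poor guide to the missing lags. We therefore search on the coefficients of a regularized filter, which remain controlled.

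Section 2 introduces this filter, and Section 3 gives the algorithm and the main theorem. Section 4 treats small coefficients and the global minimizer. Examples and conclusions are in Sections 5 and 6, and the Appendix contains the proofs.

## 2. Ridge-Type Estimation

We observe $y_1,\ldots,y_n$ from

$$\phi(B)y_t=\psi(B)\varepsilon_t,\qquad t=1,\ldots,n, \tag{2.1}$$

where $B$ is the backshift operator, and $\phi(z)=1-\sum_{i\le p}\phi_iz^i$ and $\psi(z)=1+\sum_{j\le p}\psi_jz^j$ may depend on $n$. Here $p=p_n$ is only an upper bound on the two orders.

Write $[f]_k$ for the coefficient of $z^k$ in $f$, and $\|f\|_1,\|f\|_2,\|f\|_\infty$ for the norms of the coefficient sequence. A *pair* $(u,v)$ consists of two real polynomials with $u(0)=v(0)=1$. Its *terms* are its nonzero nonconstant monomials, and its *support* records their lags in $u$ and in $v$. It is a *representation* of the model if $u\psi=v\phi$. A support *carries* a representation if it contains the support of one.

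**Assumption 1.** *The variables $\varepsilon_1,\varepsilon_2,\ldots$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and their law does not depend on $n$. The pre-sample values $\{y_t,\varepsilon_t:-p<t\le0\}$ are independent of them. For some fixed $\nu\ge0$, all pre-sample values are at most $n^\nu$ in absolute value with probability approaching one.*

**Assumption 2.** *The pair $(\phi,\psi)$ has $s\ge1$ terms and $\|\phi\|_1,\|\psi\|_1\le K$, where $s$ and $K\ge2$ are fixed. Moreover, $\psi(z)\ne0$ for $|z|<1$.*

Nothing is assumed about the zeros of $\phi$, and the two polynomials may have common factors. Choose $\lambda=\lambda_n$ and $P=P_n$ such that

$$1/\log n\le\lambda\to0,\qquad P=\lfloor\lambda n/\log n\rfloor,\qquad p\le\lambda P. \tag{2.2}$$

Any $p=o(n/\log n)$ is covered by $\lambda=\max\{2(p\log n/n)^{1/2},1/\log n\}$. The choice $\lambda=1/\log n$ needs no knowledge of $p$ and covers $p\le n/(2\log^3n)$.

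Let $\hat a$ minimize

$$\frac1n\sum_{t=P+1}^n\{a(B)y_t\}^2+\lambda\|a\|_2^2 \tag{2.3}$$

over real polynomials $a$ of degree at most $P$ with $a(0)=1$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (2.2) hold. Then*

$$\|\psi\hat a-\phi\|_\infty=O_p(\lambda^{1/(4s+2)})\qquad\text{and}\qquad\|\hat a\|_2^2=o_p(1/\lambda).$$

The theorem does not compare $\hat a$ with $\phi/\psi$, whose coefficients may be unbounded. It says that the true pair nearly solves the linear equation $v\hat a=u$. Conversely, the identity

$$u\psi-v\phi=v(\psi\hat a-\phi)-\psi(v\hat a-u) \tag{2.4}$$

shows that a near-solution of moderate norm is nearly a representation. The second bound in the theorem limits the number of large coefficients of $\hat a$, and this makes a sparse solution easy to find.

## 3. Algorithm and Variable Selection

Put $\tau=1/\log(1/\lambda)$. Let $\mathcal G$ be the set of nonzero integer multiples of $\lambda$ in $[-1/\tau,1/\tau]$, and let $\mathcal L=\{l:|[\hat a]_l|\ge\tau^2\}$. We grow a bounded search tree (see Downey and Fellows (1999)), one level at a time.

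1. Level zero consists of the pair $(1,1)$.
2. A pair $(u,v)$ is *accepted* if $\|v\hat a-u\|_\infty\le\tau$. An accepted pair has no children.
3. Otherwise, let $k$ be the least index with $|[v\hat a-u]_k|>\tau$. The children are the pairs $(u+\gamma z^k,v)$ and $(u,v+\gamma z^{k-l})$ with $\gamma\in\mathcal G$ and $l\in\mathcal L$. The new lag must lie in $\{1,\ldots,P\}$ and must not already occur in the polynomial to which it is added.

A pair at level $j$ has $j$ terms. We use two output rules.

- **Rule A.** Stop at the first level that contains an accepted pair, and return any such pair.
- **Rule B.** Given an integer $\bar s$, grow the tree to level $\bar s$. Among the accepted pairs that minimize $\deg u+\deg v$, return one with the fewest terms.

If no pair is accepted, return $(1,1)$.

**Assumption 3.** *The values of the $s$ nonzero coefficients do not depend on $n$. Their lags may depend on $n$ in any way consistent with Assumption 2.*

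**Theorem 2.** *Suppose that Assumptions 1–3 and condition (2.2) hold. With probability approaching one, the following statements are true.*

*(a) Rule A returns a pair with at most $s$ terms. Its support carries a representation whose coefficients differ from the returned ones by $O(\tau)$. In particular, if $(\phi,\psi)$ is the only representation with at most $s$ terms, Rule A returns the true support.*

*(b) If $\phi$ and $\psi$ are coprime and $\bar s\ge s$ is fixed, Rule B returns the true support, and its coefficients have error $O(\tau)$.*

*(c) Given $\hat a$, Rule A uses $O(n\log^{3s}n)$ arithmetic operations. For fixed $\bar s$, Rule B uses $O(n\log^{3\bar s}n)$.*

Computing $\hat a$ takes $O(n^3)$ operations, whereas an exhaustive search would examine on the order of $p^s$ supports. Two rules are needed because the coprime representation need not be the sparsest. For example, $1+cz+c^2z^2+c^3z^3=(1-c^4z^4)/(1-cz)$.

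The returned coefficients are only preliminary estimates. When the true support is selected, any estimator refitted on it coincides with the same estimator computed under the true model. Thus part (b) gives the oracle property after refitting, even when both orders are overspecified by a diverging amount.

## 4. Extension to Small Coefficients

We now drop Assumption 3 and ask how weak the signal can be if computation is not a concern. In this section the pre-sample values are zero.

Fix $\bar s\ge s$. Let $\mathcal C$ be the set of pairs $(u,v)$ with degrees at most $n/4$, at most $\bar s$ terms, and $v(z)\neq0$ for $|z|<1$. The coefficients of $u$ are unrestricted. Define the residuals $e_t=e_t(u,v)$ by $v(B)e_t=u(B)y_t$, starting from zero. Let $(\hat u,\hat v)$ be a global minimizer over $\mathcal C$ of

$$\sum_{t=1}^ne_t^2(u,v)+\kappa_nN(u,v), \tag{4.1}$$

where $N(u,v)$ is the number of terms. The separation of the true model is

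$$\Delta_n=\inf\|u\psi-v\phi\|_2,$$

where the infimum is over pairs with degrees at most $n/4$, at most $s$ terms, and support different from the true one.

**Theorem 3.** *Suppose that Assumption 2 holds with $p\le n/4$, that the $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$, and that the pre-sample values are zero.*

*(a) If $\kappa_n/\log n\to\infty$ and $n\Delta_n^2/\kappa_n\to\infty$, then $(\hat u,\hat v)$ has the true support with probability approaching one. Its largest coefficient error is $O_p\{\Delta_n^{-1}(\log n/n)^{1/2}\}$.*

*(b) For any positive sequence $\delta_n=o(n^{-1/2})$, no procedure selects the true support consistently over all such models with $s=1$ and $\Delta_n\ge\delta_n$.*

If Assumption 3 holds and $(\phi,\psi)$ is the only representation with at most $s$ terms, Lemma 4 below shows that $\Delta_n$ is bounded away from zero. The global minimizer then has error $O_p\{(\log n/n)^{1/2}\}$, wherever the autoregressive roots lie. We do not claim a fast algorithm for (4.1).

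## 5. Examples

**Example 1.** Consider the airline model

$$(1-B)(1-B^m)y_t=(1+c_1B)(1+c_2B^m)\varepsilon_t,\qquad 0<|c_1|,|c_2|<1,$$

with an unknown period $2\le m=o(n/\log n)$. It has $m+1$ unit roots. Rule B with any fixed $\bar s\ge6$ recovers the lags $\{1,m,m+1\}$ in both polynomials, without differencing or unit-root tests.

**Example 2.** The model $y_t=2y_{t-m}+\varepsilon_t-\varepsilon_{t-m}/2$ has $m$ explosive roots. The ratio $|\psi/\phi|$ is constant on the unit circle, so the pseudo-spectrum contains no trace of $m$. Rule B still recovers the model for $m=o(n/\log n)$.

**Example 3.** The polynomials $1+z/4+z^3/4$ and $1+z^2+4z^3$ have different supports and proportional moduli on the unit circle. As moving-average polynomials, they generate the same stationary Gaussian law after rescaling the noise. Hence the condition on the zeros of $\psi$ cannot be omitted. As autoregressive polynomials they also give the same law, if the second is started from its noncausal stationary solution. Hence the independence in Assumption 1 cannot be omitted either.

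## 6. Conclusion

For a fixed set of coefficient values, ARMA lags of order $o(n/\log n)$ can be selected in polynomial time with no restriction on the autoregressive roots. The results are asymptotic, the tuning sequences are chosen for the proofs, and the operation counts assume exact arithmetic. We have not studied numerical performance. We leave open the case of a diverging number of nonzero coefficients, and whether an algorithm as fast as that of Section 3 can reach the threshold in Theorem 3.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the lags, and $n$ is taken large. Put $\mathcal E(z)=\sum_{t=1}^n\varepsilon_tz^{t-1}$.

The first lemma removes one monomial at a time by differentiation. This is Laguerre's polar derivative, and Dobrowolski and Smyth (2017) used a similar induction for Mahler measures.

**Lemma 1.** *Let $f$ be a real polynomial with $f(0)=1$, degree at most $p\le n$, and at most $s$ nonconstant terms. Let $0<\delta\le1$.*

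*(a) If $|z|\le1$ and $z$ is at distance at least $\delta$ from every zero of $f$, then $|f(z)|\ge c(\delta/n)^s$.*

*(b) If $f$ has no zero in $|z|<1$, then $(1-|z|)^s\le|f(z)|\le2^s$ there.*

*(c) In case (b), for every $m\ge1$ there is a real polynomial $F$ of degree at most $m$, with $F(0)=1$, such that*

$$\|F\|_2^2\le C\delta^{-2s},\qquad\|fF-1\|_2^2\le C(\delta+\delta^{-2s}p/m).$$

*The constants depend only on $s$.*

**Proof.** Let $k_1,\ldots,k_r$ be the lags of $f$. The case $r=0$ is trivial.

(a) The operator $\prod_i(1-k_i^{-1}z\,d/dz)$ maps $f$ to $1$. Since $k_i\ge1$, it has the form $\sum_{j\le s}c_jz^j(d/dz)^j$ with $|c_j|\le C$. Factoring $f$ gives $|f^{(j)}(z)/f(z)|\le(n/\delta)^j$. Hence $1\le C(n/\delta)^s|f(z)|$.

(b) Put $f_0=f$ and $f_j=f_{j-1}-zf_{j-1}'/d_j$, where $d_j=\deg f_{j-1}$. Each step keeps the constant term and removes one other term, so $f_r=1$. We have

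$$g_j:=\frac{f_j}{f_{j-1}}=\frac1{d_j}\sum_\alpha\frac1{1-z/\alpha},$$

where $\alpha$ runs over the zeros of $f_{j-1}$ with multiplicity. If these satisfy $|\alpha|\ge1$, then $\operatorname{Re}g_j>1/2$ and $|g_j|\le1/(1-|z|)$ in the open unit disc. Thus $f_j$ also has no zero there, and these bounds hold for all $j$ by induction. Now use $1/f=\prod_jg_j$.

(c) Define

$$F_0=\prod_{j=1}^r\frac{(1+\delta)g_j}{1+\delta g_j},\qquad\text{so that}\qquad fF_0=\prod_{j=1}^r\frac{1+\delta}{1+\delta g_j}.$$

Both functions equal one at the origin. In the disc, $|F_0|\le(2/\delta)^s$ and $|fF_0|\le(1+\delta)^s$. Therefore

$$\|fF_0-1\|_2^2=\|fF_0\|_2^2-1\le C\delta.$$

The function $F_0$ is rational of degree at most $sp$. Unless it is constant, it takes each value at most $sp$ times. The area formula gives

$$\sum_kk[F_0]_k^2=\frac1\pi\iint_{|z|<1}|F_0'|^2\le sp(2/\delta)^{2s}.$$

Let $F$ be the truncation of $F_0$ at degree $m$. Then $\|F-F_0\|_2^2\le sp(2/\delta)^{2s}/m$, and the claim follows from $|f|\le2^s$. ∎

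The next proof uses a Bernoulli decomposition, as in Aizenman et al. (2009).

**Lemma 2.** *Under Assumption 1, there are constants $A_1,A_2\ge1$ such that*

$$\Pr\{|\mathcal E(\alpha)-x|\le n^{-A_2}\}\le n^{-2}$$

*for all complex $x$ and $\alpha$ with $1/K\le|\alpha|\le1-A_1\log n/n$.*

**Proof.** Choose two intervals in some $[-M,M]$, at distance $\omega>0$ from each other, each with probability at least $\pi_0>0$ under the law of $\varepsilon_t$. We can generate $\varepsilon_t$ as follows. With probability $2\pi_0$, time $t$ is *active*: one value is drawn from the conditional law on each interval, and a fair coin chooses between them. Otherwise, $\varepsilon_t$ is drawn from the remaining part of its law.

Put $\theta=\omega/(8M)\le1/4$, and let $\ell$ be the least integer with $|\alpha|^\ell\le\theta$. Then $|\alpha|^\ell\ge\theta/K$ and $\ell\le1+\log(1/\theta)/(1-|\alpha|)$. Let $J=\lceil2\log n/\pi_0\rceil$. If $A_1$ is large, the times $1+j\ell$, $0\le j<J$, do not exceed $n$.

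Condition on everything except the coins at the active times among these. Two coin patterns that first differ at index $j$ give values of $\mathcal E(\alpha)$ that differ by at least

$$|\alpha|^{j\ell}\Big(\omega-\frac{2M\theta}{1-\theta}\Big)\ge\frac\omega2\Big(\frac\theta K\Big)^J.$$

This exceeds $2n^{-A_2}$ if $A_2$ is large, so at most one pattern produces the event. The number $Z$ of active times is binomial with parameters $J$ and $2\pi_0$. The probability is therefore at most $E2^{-Z}=(1-\pi_0)^J\le n^{-2}$. ∎

In the next lemma and the proof of Theorem 1, norms and inner products of time series are taken over $P<t\le n$.

**Lemma 3.** *Under the conditions of Theorem 1, there is a random $\zeta\geq0$ with $\zeta^2=O_p(P\log n)$ such that, with probability approaching one,*

$$|\langle h(B)y,\varepsilon\rangle|\le\zeta\{\|h(B)y\|+\|h\|_2\}$$

*for all real polynomials $h$ of degree at most $P$ with $h(0)=0$.*

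**Proof.** Identify $h$ with its coefficient vector. Put $x_t=(y_{t-1},\ldots,y_{t-P})'$ and $V=\sum_{t>P}x_tx_t'$, so that $h'Vh=\|h(B)y\|^2$. Define a deterministic positive definite matrix $H$ by

$$h'Hh=\sum_{k<n}[h/\phi]_k^2.$$

We first show that, for a constant $C_0$ and with probability approaching one,

$$V\preceq n^{C_0}H,\qquad H\preceq n^{C_0}(V+I). \tag{A.1}$$

Comparing the design with a deterministic matrix from both sides follows Sarkar and Rakhlin (2019). Here the comparison must hold with a fixed exponent although the number of roots diverges.

*Step 1: the first inequality.* Let $Y(z)=\sum_{t=1}^ny_tz^{t-1}$. By (2.1),

$$\phi Y\equiv\xi\pmod{z^n},\qquad\xi=\psi\mathcal E+R,$$

where $R$ has degree less than $p$ and depends only on the pre-sample values. With probability approaching one, $\|\xi\|_1\le n^{\nu+2}$, and we work on this event.

Let $W$ be $hY$ truncated at degree $n-1$. Then $[W]_{t-1}=h(B)y_t$ for $t>P$, and $W\equiv(h/\phi)\xi\pmod{z^n}$. Young's inequality gives $h'Vh\le\|\xi\|_1^2\,h'Hh$.

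*Step 2: the noise near the explosive roots.* Every zero $\alpha$ of $\phi$ satisfies $|\alpha|\ge1/K$. Put $r_0=1-A_1\log n/n$. If $|\alpha|\le r_0$, then $|\psi(\alpha)|\ge n^{-s}$ by Lemma 1(b). Condition on the pre-sample values, apply Lemma 2 with $x=-R(\alpha)/\psi(\alpha)$, and sum over the at most $n$ zeros. With probability at least $1-1/n$,

$$|\xi(\alpha)|\ge n^{-A}\quad\text{at every zero with }|\alpha|\le r_0,\qquad A=A_2+s.$$

We work on this event as well.

There is a radius $r\in[r_0-1/n,r_0]$ such that the circle $|z|=r$ is at distance at least $1/(4n^2)$ from every zero of $\phi$. Put $\delta=n^{-A-\nu-4}$. Let $\Omega$ be the union of the open discs of radius $\delta$ centered at the zeros inside that circle. Its closure lies in $0<|z|<r$, and its boundary has length at most $2\pi\delta n$.

Since $|\xi'|\le2n^{\nu+3}$ on the unit disc, we have $|\xi|\ge n^{-A}/2$ on $\overline\Omega$. By Lemma 1(a), $|\phi|\ge n^{-C}$ both on $\partial\Omega$ and on $|z|=r$. Also, $r^{-n}\le n^C$.

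*Step 3: the second inequality.* There is a polynomial $R_1$ with $\phi W-h\xi=z^nR_1$. The coefficients of $\phi W$ of order at least $n$ involve only the last $p$ coefficients of $W$, which correspond to times $t>P$. Hence

$$\|R_1\|_1\le n^C\{\|h(B)y\|+\|h\|_2\}.$$

For $0\le k<n$, the residue theorem gives

$$[h/\phi]_k=\frac1{2\pi i}\oint_{|z|=r}\frac{h}{\phi}\,\frac{dz}{z^{k+1}}-\frac1{2\pi i}\oint_{\partial\Omega}\frac h\phi\,\frac{dz}{z^{k+1}}.$$

The first integral is at most $n^C\|h\|_2$ in modulus. In the second, substitute

$$\frac h\phi=\frac W\xi-\frac{z^nR_1}{\phi\,\xi}.$$

The function $z^{-k-1}W/\xi$ is holomorphic near $\overline\Omega$, so it contributes nothing. The remaining integrand contains the factor $z^{n-k-1}$, of modulus at most one. Its integral is thus at most $n^C\|R_1\|_1$. Squaring and summing over $k$ proves (A.1).

*Step 4: the martingale bound.* We use the recursion of Lai and Wei (1982). Put

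$$V_P=n^{-C_0}H,\quad V_t=V_{t-1}+x_tx_t',\quad S_t=\sum_{P<j\le t}x_j\varepsilon_j,\quad q_t=S_t'V_t^{-1}S_t.$$

Replace $x_t$ by zero from the first time at which $V_t\preceq(1+n^{2C_0})V_P$ would fail. This modification is predictable, and it changes nothing on the event (A.1).

Let $\mathcal F_t$ be generated by the pre-sample values and $\varepsilon_1,\ldots,\varepsilon_t$. Since $x_t'V_t^{-1}x_t=1-\det V_{t-1}/\det V_t$,

$$E(q_t\mid\mathcal F_{t-1})=S_{t-1}'V_t^{-1}S_{t-1}+\sigma^2x_t'V_t^{-1}x_t\le q_{t-1}+\sigma^2\log\frac{\det V_t}{\det V_{t-1}}.$$

Thus $Eq_n\le\sigma^2P\log(1+n^{2C_0})$. On the event (A.1), $V_n\preceq2(V+I)$, and so $(h'S_n)^2\le2q_n\,h'(V+I)h$. Take $\zeta^2=2q_n$. ∎

**Proof of Theorem 1.** Put $\rho=\lambda^{1/(4s+2)}$. Apply Lemma 1(c) to $\psi$, with $\delta=\rho^2$ and $m=P-p$, and set $a^*=\phi F$. By (2.2),

$$\|\psi F-1\|_2^2+\lambda\|a^*\|_2^2\le C\rho^2. \tag{A.2}$$

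For $t>P$ we have $a^*(B)y_t=\varepsilon_t+b_t$, where $b_t=(\psi F-1)(B)\varepsilon_t$ involves no pre-sample value. Hence $E\|b\|^2\le Cn\rho^2$.

Let $h=\hat a-a^*$ and $w_t=h(B)y_t$. Comparing (2.3) at $\hat a$ and at $a^*$, and using Lemma 3, we obtain

$$\|w\|^2+n\lambda\|\hat a\|_2^2\le n\lambda\|a^*\|_2^2+2\|w\|(\|b\|+\zeta)+2\zeta\|h\|_2.$$

Now use

$$2\|w\|(\|b\|+\zeta)\le\tfrac12\|w\|^2+2(\|b\|+\zeta)^2,\qquad 2\zeta\|h\|_2\le\zeta^2+2\|\hat a\|_2^2+2\|a^*\|_2^2.$$

Since $n\lambda\to\infty$ and $\zeta^2=O_p(n\lambda)$, it follows that

$$\|w\|^2/n+\lambda\|\hat a\|_2^2=O_p(\rho^2). \tag{A.3}$$

This proves the second assertion.

Put $d=h\psi$, which has degree at most $L=P+p$. By (A.2) and (A.3), $\|d\|_2=O_p(\rho\lambda^{-1/2})$. For $t>L$ we have $d(B)\varepsilon_t=\phi(B)w_t$, so

$$\sum_{t=L+1}^n\{d(B)\varepsilon_t\}^2\le K^2\|w\|^2.$$

For $|l|\le L$, define $G_l=\sum_{t=L+1}^{n-L}\varepsilon_t\varepsilon_{t+l}$. Then $G_0/n\to\sigma^2$ in probability, and $E\sum_{l\ne0}G_l^2\le2Ln\sigma^4$. For $0\le k\le L$,

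$$\sum_{t=L+1}^{n-L}\varepsilon_t\,d(B)\varepsilon_{t+k}=\sum_j[d]_jG_{k-j}.$$

Isolating $j=k$ and applying the Cauchy–Schwarz inequality twice gives

$$\|d\|_\infty G_0\le G_0^{1/2}K\|w\|+\|d\|_2\Big(\sum_{l\neq0}G_l^2\Big)^{1/2}.$$

Since $L/n\le2\lambda$, we get $\|d\|_\infty=O_p(\rho)$. Finally, $\psi\hat a-\phi=d+\phi(\psi F-1)$, and (A.2) bounds the last term. ∎

The next lemma takes the place of an identifiability condition.

**Lemma 4.** *Suppose that Assumptions 2 and 3 hold, and fix $\bar s$. There is a $\Delta>0$, independent of $n$ and of all lags, with the following property. If $(u,v)$ has at most $\bar s$ terms and $\|u\psi-v\phi\|_\infty<\Delta$, then its support carries a representation. The coefficients of this representation differ from those of $(u,v)$ by at most $\|u\psi-v\phi\|_\infty/\Delta$.*

**Proof.** On a given support, the coefficient sequence of $u\psi-v\phi$ is an affine function $Mx+m$ of the vector $x$ of free coefficients. The columns of $M$ are shifted copies of $\psi$ or $-\phi$, and $m$ is the coefficient sequence of $\psi-\phi$.

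Delete the rows in which both $M$ and $m$ vanish. At most $(\bar s+2)(s+1)$ rows remain, and all entries belong to a finite set determined by the coefficient values. Hence only finitely many systems $(M,m)$ occur, over all choices of lags.

If $Mx+m=0$ has no solution, then $\inf_x\|Mx+m\|_\infty>0$, because an affine subspace is closed. If it has a solution, the distance from $x$ to the solution set is at most a constant times $\|Mx+m\|_\infty$. Take the least favorable constants over the finitely many systems. ∎

**Proof of Theorem 2.** Every positive power of $\lambda$ is of smaller order than every power of $\tau$. By Theorem 1, we may therefore work on the event

$$\|\psi\hat a-\phi\|_\infty\le\tau^2,\qquad\|\hat a\|_2^2\le1/\lambda.$$

*Accepted pairs are nearly representations.* An accepted pair at a bounded level has $\|v\|_1\le C/\tau$. By (2.4), $\|u\psi-v\phi\|_\infty\le C\tau$. By Lemma 4, its support carries a representation within $O(\tau)$ of it.

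*Some pair is accepted by level $s$.* Round the nonconstant coefficients of $(\phi,\psi)$ to the nearest multiples of $\lambda$, and call the result $(\tilde u,\tilde v)$. It has the true support, its nonzero nonconstant coefficients lie in $\mathcal G$, and $\|\tilde v\|_1\le2K$. Moreover,

$$\|\tilde v\hat a-\tilde u\|_\infty\le\tau^2+s\lambda^{1/2}+\lambda\le\tau/2.$$

Call a pair a *partial copy* if it is obtained by deleting some or none of the terms of $(\tilde u,\tilde v)$. The root $(1,1)$ is a partial copy. Suppose that a partial copy $(u,v)$ in the tree is not accepted, and let $k$ be its index in step 3 of the algorithm. Then

$$\big|[(\tilde v-v)\hat a]_k-[\tilde u-u]_k\big|>\tau/2.$$

Either $k$ is a lag of $\tilde u$ missing from $u$, or $[\tilde u-u]_k=0$. In the second case, some lag $j$ of $\tilde v$ missing from $v$ satisfies $|[\hat a]_{k-j}|>\tau/(4K)\ge\tau^2$, so $k-j\in\mathcal L$. In both cases, one child is a partial copy with one more term. Since $(\tilde u,\tilde v)$ itself passes the test, some partial copy is accepted at a level no greater than $s$. Together with the preceding paragraph, this proves (a).

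For (b), coprimality implies that every representation has the form $(f\phi,f\psi)$ for a polynomial $f$ with $f(0)=1$. The support of the accepted partial copy is contained in the true support and carries a representation. Comparing degrees forces $f=1$, so this partial copy has the full true support.

Any accepted pair at a level no greater than $\bar s$ has a support that carries some $(f\phi,f\psi)$. Hence

$$\deg u+\deg v\ge\deg\phi+\deg\psi+2\deg f.$$

The minimum in Rule B is therefore $\deg\phi+\deg\psi$. Every pair attaining it has $f=1$, so its support contains the true one. Taking the fewest terms gives exactly the true support. The only representation on that support is $(\phi,\psi)$, which gives the error bound.

For (c), note that $|\mathcal L|\le\lambda^{-1}\tau^{-4}$ and $|\mathcal G|\le2/(\lambda\tau)$. Each pair thus has at most $\lambda^{-3}\le\log^3n$ children, and testing a pair costs $O(P)$ operations. ∎

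**Proof of Theorem 3.** (a) Here norms of time series are over $1\le t\le n$, and products of series are truncated at degree $n-1$. We show that, with probability approaching one,

$$\|e(u,v)\|^2-\|\varepsilon\|^2\ge cn\|u\psi-v\phi\|_2^2-C\log n \tag{A.4}$$

for all $(u,v)\in\mathcal C$ with $\|e(u,v)\|\le n$.

*Discretization.* By Lemma 1(b), the coefficients of $v$ are at most $2^{\bar s}$ in absolute value. Cauchy's estimate on $|z|=1-1/n$ shows that the first $n$ coefficients of $1/v$ have $\ell_1$ norm at most $3n^{\bar s+1}$.

Round the coefficients of $v$ to multiples of $n^{-\bar s-4}$. Call the result $v_*$, and put $e_*=e(u,v_*)$. The identity $e-e_*=\{(v_*-v)/v\}(B)e_*$ gives $\|e-e_*\|\le Cn^{-3}\|e_*\|$. Hence $|\,\|e\|^2-\|e_*\|^2|\le1$. There are at most $n^{C_1}$ choices of $v_*$ and of the lag set of $u$.

*A bound for each choice.* Fix one such choice. The vector $w=e_*-\varepsilon$ consists of the coefficients of $g\mathcal E$, where $g=u\psi/(v_*\phi)-1$. As $u$ varies, $g$ stays in a deterministic subspace of $\mathbb R^n$ of dimension $d\le\bar s+1$, whose elements have zero constant term. We may assume $d\geq1$.

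Let the columns of $O$ be an orthonormal basis of this subspace. Let $T$ be the lower triangular Toeplitz matrix with first column $\varepsilon$, and put $X=TO$. Then $w$ lies in the column space of $X$, and row $t$ of $X$ is $\mathcal F_{t-1}$-measurable.

Write $T=\varepsilon_1I+T_0$, where $T_0$ is independent of $\varepsilon_1$. Given $T_0$, the determinant of $X'X$ is a monic polynomial of degree $2d$ in $\varepsilon_1$. With probability at least $1-C\delta$, the variable $\varepsilon_1$ is at distance at least $\delta$ from all its zeros, and then $\det(X'X)\ge\delta^{2d}$. Take $\delta=n^{-C_1-1}$, and note that $\|T\|\le\sum_t|\varepsilon_t|\le n^2$ with probability approaching one. We obtain, simultaneously for all choices,

$$n^{-C_2}I\preceq X'X\preceq n^4I.$$

We now use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). For predictable rows, independent $N(0,\sigma^2)$ errors, and a deterministic positive definite $V_0$, it states that with probability at least $1-\delta$,

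$$\varepsilon'X(V_0+X'X)^{-1}X'\varepsilon\le\sigma^2\log\frac{\det(V_0+X'X)}{\det V_0}+2\sigma^2\log(1/\delta).$$

Take $V_0=n^{-C_2}I$ and sum the failure probabilities. This gives $\langle w,\varepsilon\rangle^2\le C\|w\|^2\log n$ for all choices and all $u$. Consequently,

$$\|e_*\|^2-\|\varepsilon\|^2\ge\|w\|^2/2-C\log n.$$

*A lower bound for $\|w\|$.* Put $D=u\psi-v_*\phi$. Then $D(B)\varepsilon=(v_*\phi)(B)w$, so $\|D(B)\varepsilon\|\le C\|w\|$. The polynomial $D$ has degree at most $n/2$ and a bounded number of terms.

Consider the Gram matrix of the vectors $B^j\varepsilon$, $0\le j\le n/2$. With probability approaching one, its diagonal entries exceed $n\sigma^2/3$. By the Hanson–Wright inequality, its other entries are uniformly $O_p\{(n\log n)^{1/2}\}$. Hence every principal submatrix of bounded size has smallest eigenvalue at least $n\sigma^2/4$, and $\|D(B)\varepsilon\|^2\ge n\sigma^2\|D\|_2^2/4$. Replacing $v_*$ by $v$ changes $D$ by $O(n^{-4})$, and (A.4) follows.

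*Selection.* The true pair belongs to $\mathcal C$ and has residual vector $\varepsilon$. Since $\Delta_n\le2K$, we have $\kappa_n=o(n)$. Thus the minimizer satisfies $\|e\|\le n$ with probability approaching one. With $\hat D=\hat u\psi-\hat v\phi$, (A.4) gives

$$cn\|\hat D\|_2^2+\kappa_n\{N(\hat u,\hat v)-s\}\le C\log n.$$

It follows that $N(\hat u,\hat v)\le s$ and $\|\hat D\|_2^2\le C\kappa_n/n<\Delta_n^2$. The support is therefore the true one. The same display then gives $\|\hat D\|_2^2\le C\log n/n$.

Let $\vartheta$ be the vector of true nonzero coefficients and $x$ its estimation error. Suppose $x\ne0$, choose $i$ with $|x_i|=\|x\|_\infty$, and put $t=-\vartheta_i/x_i$. The pair with coefficients $\vartheta+tx$ has fewer than $s$ terms, and its value of $u\psi-v\phi$ is $t\hat D$. Hence $\Delta_n\le K\|\hat D\|_2/\|x\|_\infty$, which is the stated bound.

(b) Let $\beta^2=2\delta_n$, and consider the models $(1-\beta z,1)$ and $(1,1+\beta z)$. In either model, a competitor with no term at lag one leaves a coefficient of size $\beta$ in $u\psi-v\phi$. A competitor with its term at lag one in the other polynomial has squared discrepancy at least

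$$\min_x\{(\beta-x)^2+\beta^2x^2\}=\frac{\beta^4}{1+\beta^2}.$$

Thus both models have $\Delta_n\ge\delta_n$ for large $n$.

Under the second model, the residuals of the first are $(1-\beta^2B^2)\varepsilon_t$. The Kullback–Leibler divergence is therefore at most $n\beta^4/2\to0$. By Pinsker's inequality, no procedure is consistent under both models. ∎
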